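# The Minimax Rate for Chaotic Flows Observed with Gaussian Noise Is Logarithmic

Claude

*Autonomous unpublished manuscript*

### Abstract

A deterministic flow is sampled at unit time intervals, and each state is recorded with Gaussian error of fixed variance. We study the estimation of the one-step prediction function from a single record of length $n$. We start from any real analytic flow with a nontrivial hyperbolic basic set and any Gibbs measure on that set, such as the physical measure of a hyperbolic attractor. We consider the nearby time changes of this flow whose prediction functions lie in a small $C^\beta$ ball, for an integer $\beta\ge2$, and whose samples equidistribute at a polynomial rate. Over this class, the minimax $L_2$ risk is $(\log n)^{-\beta+o(1)}$ at every positive noise level, although all orbits are known as curves. The exponent is attained by a polynomial fit that uses only pairs of consecutive observations. Logarithmic lower bounds also hold for the derivative of the prediction function and for the invariant measure. Moreover, any given estimator fails to converge polynomially for a Baire generic time change of class $C^{\beta-1}$.

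*Key words and phrases.* Errors in variables, hyperbolic flows, minimax lower bounds, nonlinear time series.

## 1 Introduction

Masry and Fan (1993) showed that local polynomial estimators of a regression function and its derivatives have the same limit law for mixing data as for independent data. Among their motives were nonlinear prediction and the divergence of nearby trajectories; see also Yao and Tong (1994). When the regressor is measured with Gaussian error, the rates become logarithmic, both for independent data (Fan and Truong (1993)) and for mixing data (Fan and Masry (1992)). No better rate is possible over a class of mixing processes, because such a class contains independent sequences.

That argument is not available for a chaotic system observed with error. The model has no independent submodel, and each observation is a measurement of the same initial state. Dependence is known to help in some deconvolution problems (Gassiat and Rousseau (2016), Gassiat, Le Corff and Lehéricy (2022)), so one may hope that determinism removes the logarithmic barrier.

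Lalley (1999) and Lalley and Nobel (2006) proved that the states of a hyperbolic system cannot be recovered under Gaussian noise. This does not limit the rate at which its law of motion can be learned. Blanke, Bosq and Guégan (2003) studied nonparametric estimation for noisy dynamical systems, Steinwart and Anghel (2009) consistent forecasting, and McGoff, Mukherjee, Nobel and Pillai (2015) the consistency of maximum likelihood. McGoff, Mukherjee and Pillai (2015) survey the area. We know of no earlier nonparametric lower bound on the rate for a hyperbolic flow.

The problem is as follows. Let $m$ be the time-one map of a flow in $\mathbb R^d$. We observe

$$Y_t=X_t+\sigma Z_t,\qquad X_{t+1}=m(X_t),\qquad t=0,\dots,n. \tag{1.1}$$

Here $X_0$ has an invariant distribution, the $Z_t$ are standard normal vectors independent of each other and of $X_0$, and $\sigma>0$ is fixed and known. We want to estimate $m(x)=E(X_{t+1}\mid X_t=x)$.

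We prove that the barrier remains near every analytic flow with a Gibbs measure on a nontrivial hyperbolic basic set. We construct two time changes of the flow whose prediction functions are $(\log n)^{-\beta-\kappa}$ apart, for any given $\kappa>0$, and whose records are asymptotically indistinguishable. Their speeds differ by a rapid oscillation.

The main difficulty is that the whole record must be controlled. An observer who could keep time along the orbit would average over many passages and detect the oscillation. We show that a suitable small time change prevents this. A typical orbit then passes many places where it could have taken another route, which is hard to tell from the actual one and has a slightly different duration. These uncertain delays destroy the high frequency information on the phase.

Rapidly oscillating alternatives are standard in deconvolution (Fan (1991)). The confusion of homoclinic routes is Lalley's idea. Our choice of nonresonant delays resembles the argument of Dolgopyat (1998) for the prevalence of rapid mixing. The final lemma is an elementary cluster expansion. The new step is to obtain cancellation in the law of the entire record, at an arbitrarily small fixed noise level.

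Section 2 constructs the time change and gives the upper bound. Section 3 contains the main results and the proof of the lower bound.

## 2 Time changes and mean square convergence

### 2.1 Preliminaries

We fix a reference vector field $v$ on $\mathbb R^d$, with flow $\Phi^t$, and an invariant probability measure $\mu$.

**Condition 1.**

i) The field $v$ is $C^\infty$ with compact support. It is real analytic near the support $\Lambda\subset[-1,1]^d$ of $\mu$.

ii) There are a topologically mixing two-sided subshift of finite type $(\Sigma,S)$, given by a transition matrix on at least two letters, and Hölder maps $r:\Sigma\to(0,\infty)$ and $\Pi:\Sigma\to\Lambda$, such that $\Phi^{r(\omega)}\Pi(\omega)=\Pi(S\omega)$. The map $(\omega,u)\mapsto\Phi^u\Pi(\omega)$, $0\le u<r(\omega)$, is finite-to-one.

iii) The measure $\mu$ is the image under this map of the normalized measure $\nu(d\omega)\,du$, where $\nu$ is the Gibbs measure of a Hölder potential $f$.

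A function on $\Sigma$ is Hölder if it varies by $O(e^{-cj})$ among sequences that agree on $[-j,j]$. Parts ii) and iii) hold whenever $\mu$ is the equilibrium state of a Hölder function on a hyperbolic basic set other than a fixed point or a closed orbit (Bowen (1973), Bowen and Ruelle (1975)).

We use three standard properties of $\nu$; see Bowen (1975) and Ruelle (1978).

* **(G1)** Given all but finitely many letters, the conditional probabilities of two admissible completions $\omega'$ and $\omega$ have ratio $\exp\sum_{j\in\mathbb Z}\{f(S^j\omega')-f(S^j\omega)\}$.
* **(G2)** If $E$ and $F$ depend on the letters to the left and right of a gap of length $j$, then $|\nu(E\cap F)-\nu(E)\nu(F)|\le Ce^{-cj}\nu(E)\nu(F)$.
* **(G3)** Covariances of Hölder functions decay exponentially, with constants proportional to their Hölder norms.

Fix a closed ball containing $[-2,2]^d$ and the support of $v$ in its interior. Let $\|\cdot\|_{(j)}$ be the $C^j$ norm on this ball, and $\|\cdot\|_\mu$ the $L_2(\mu)$ norm.

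For a positive function $w$, the *time change* $v/w$ has the same orbits as $v$. Denote its time-one map by $m_w$. It preserves $\mu_w=w\mu/\int w\,d\mu$, and it has the same coding, with $r$ replaced by

$$r_w(\omega)=\int_0^{r(\omega)}w(\Phi^u\Pi(\omega))\,du .$$

Let $P_w$ be the law of $(Y_0,\dots,Y_n)$ in (1.1) when $m=m_w$ and $X_0\sim\mu_w$, and let $E_w$ denote expectation in that model. Write $\hat\mu_n$ for the empirical measure of $X_0,\dots,X_{n-1}$, and $d_W$ for the Wasserstein distance of order one.

A function is *Gevrey of order* $\gamma>1$ if $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^\gamma$. This class contains the analytic functions and admits partitions of unity. It is closed under products, reciprocals and composition. The local flow of a Gevrey field is Gevrey in time, state and parameters (Komatsu (1980)).

We next define the alternative routes. Let $A$ and $B$ be distinct admissible words with the same length, the same first letter and the same last letter. A longer word with $A$ or $B$ at its center is a *switch* for $(A,B)$. Extend it to an element of $\Sigma$ by a fixed rule depending only on its end letters, and let $\omega^A,\omega^B$ be the versions with $A$ and $B$ at the center. The *delay* of the switch under $v/w$ is

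$$\Delta=\sum_{j\in\mathbb Z}\{r_w(S^j\omega^B)-r_w(S^j\omega^A)\}. \tag{2.1}$$

Throughout, $\beta\ge2$ is an integer, $0<\varrho\le1/2$ and $0<\eta<1/20$. We put

$$\ell=\log n,\qquad R=\lceil\ell^\eta\rceil,\qquad L=\lceil6/\eta\rceil,\qquad\gamma=1+\eta .$$

The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2 Results

The first result produces frequent switches with small, nonresonant delays.

**Theorem 1.** *Under Condition 1, there are fixed pairs of words $(A_q,B_q)$ and fixed Gevrey functions $g_q$ of order $\gamma$, $1\le q\le L$, with the following property. For all large $n$ there is a function*

$$w_0=\tau^{-1}\Big(1+\sum_qa_qg_q\Big),$$

*with $(a,\tau)$ in a fixed compact set, such that:*

a) $\|w_0-1\|_{(\beta-1)}\le\varrho/2$ *and* $\|m_{w_0}-m_1\|_{(\beta)}\le\varrho/2$.

b) *For each $q$ there is a set $\mathcal U_q$ of switches for $(A_q,B_q)$, of length $2R$, which is closed under exchange of the central word. It satisfies $\nu(\mathcal U_q)\ge cR^{-20}$, and its delays under $v/w_0$ satisfy $|\Delta|\le R^{-20}$.*

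c) *If switches are drawn independently from $\nu(\cdot\mid\mathcal U_q)$, $1\le q\le L$, then with probability tending to one their delays satisfy*

$$\max_q\operatorname{dist}(\zeta\Delta_q,2\pi\mathbb Z)>1/R\qquad\text{whenever }2R^{20}\le|\zeta|\le\ell^5. \tag{2.2}$$

d) $E_{w_0}d_W(\hat\mu_n,\mu_{w_0})\le Cn^{-1/(4d+4)}\log n$.

For the upper bound we use adjusted least squares (Cheng and Schneeweiss (1998)) with a growing degree. Rates of this form are familiar from deconvolution with compact support (Meister (2007)).

For a polynomial $Q$ on $\mathbb R^{2d}$, put $Q^\sigma(y)=EQ(y+\mathrm i\sigma Z)$, where $Z$ is standard normal. Then $EQ^\sigma(x+\sigma Z)=Q(x)$. Let $Q_p(x,x')=|x'-p(x)|^2$ and $J=\lfloor\ell/(8\log\ell)\rfloor$. Define $\hat m$ as a minimizer of

$$\frac1n\sum_{t=0}^{n-1}Q_p^\sigma(Y_t,Y_{t+1}) \tag{2.3}$$

over the polynomial maps $p$ of degree at most $J$ whose $C^1$ norm on $[-1,1]^d$ is at most $\ell$.

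**Theorem 2.** *Suppose that in (1.1) the states lie in $[-1,1]^d$ and $\|m\|_{(\beta)}$ is bounded by a constant. Then, for every probability measure $\mu'$ on $[-1,1]^d$ and all large $n$,*

$$E\|\hat m-m\|_{\mu'}^2\le C\Big(\frac{\log\log n}{\log n}\Big)^{2\beta}+C(\log n)^2\,E\,d_W(\hat\mu_n,\mu').$$

### 2.3 Proofs

**Proof of Theorem 1.** The coding is finite-to-one, so we can choose $L+2$ periodic sequences that code distinct closed orbits $O_0,\dots,O_{L+1}$. Order them so that the averages of $r$ along them satisfy $\bar r_0\le\dots\le\bar r_{L+1}$. For $1\le q\le L$, let $g_q$ be a Gevrey function equal to one on $O_q$ and zero on the other $L+1$ orbits. By smooth dependence on parameters, there is $a_*\in(0,1)$ such that a) holds for all $a\in[-a_*,a_*]^L$ and $\tau\in[1,1+a_*]$.

Write $\bar r_q=t_q\bar r_0+(1-t_q)\bar r_{L+1}$ with $0\le t_q\le1$. Let $B_q$ be a word of length $N$ that follows the code of $O_q$. Let $A_q$ follow the code of $O_0$ for $\lfloor t_qN\rfloor$ letters and that of $O_{L+1}$ for the rest. Since $\Sigma$ is mixing, a bounded number of changes makes both words admissible, with common end letters.

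Take $\tau=1$ for the moment. The sum of a Hölder function along a periodic stretch equals the length times the average, up to a bounded error. The terms of order $N$ in (2.1) therefore cancel when $a=0$, and any switch of type $q$ has delay

$$\Delta_q(a)=N\bar r_qa_q+e_{q0}+\sum_{q'=1}^Le_{qq'}a_{q'} .$$

The coefficients $e$ are bounded uniformly in $N$ and in the switch. Fix $N$ so large that, for every choice of $L$ switches, the affine map $a\mapsto(\Delta_q(a))_q$ has an inverse of norm $O(1/N)$ and maps $[-a_*,a_*]^L$ onto a set containing $[-1,1]^L$.

For each $q$, draw a word of length $2R$ from $\nu$, conditioned to be a switch of type $q$. The conditioning event has a fixed positive probability. Make these draws independently, and draw $a$ uniformly from $[-a_*,a_*]^L$. The vector of delays then has bounded support and a bounded density, and this density is at least $c$ on $[-1,1]^L$. With $p_q(a)=P(|\Delta_q|\le R^{-20}\mid a)$, it follows that

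$$E\prod_qp_q(a)\ge cR^{-20L},\qquad E\prod_{q\ne q'}p_q(a)\le CR^{-20(L-1)}. \tag{2.4}$$

Call a point of $[-R^{-20},R^{-20}]^L$ *resonant* if, for some $\zeta\in[R^{20},\ell^5]$, every $\zeta\Delta_q$ is within $1/R$ of $2\pi\mathbb Z$. Rounding $\zeta$ to an integer increases this tolerance to at most $2/R$. Hence the resonant points fill a fraction at most $C\ell^5R^{-L}\le C/\ell$ of the cube. If $p_*(a)$ is the conditional probability of a resonant vector, then $Ep_*(a)\le CR^{-20L}/\ell$.

Consider the first expectation in (2.4). The values of $a$ for which some $p_q(a)<c'R^{-20}$ contribute at most $Cc'R^{-20L}$. Those for which $p_*(a)>\ell^{-1/2}\prod_qp_q(a)$ contribute at most $C\ell^{-1/2}R^{-20L}$. For small $c'$ and large $n$, some $a$ belongs to neither set. Fix it, and let $\mathcal U_q$ consist of the switches with $|\Delta_q(a)|\le R^{-20}$. A general $\tau$ divides all delays by $\tau$, so b) and c) hold for every $\tau\in[1,1+a_*]$.

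It remains to choose $\tau$, which amounts to sampling the flow just constructed at intervals of length $\tau$. Let $F$ be a centered function with Lipschitz constant one. Its integral over the passage from $\Pi(\omega)$ to $\Pi(S\omega)$ is a centered Hölder function of $\omega$. By (G3) and the Rademacher–Menshov inequality, its average over a time interval of length $T\ge2$ has second moment at most $C(\log T)^2/T$. Thus the spectral measure of $F$ gives mass at most $Cn^{-1/2}\ell^2$ to $\{|\zeta|\le n^{-1/2}\}$. For $|\zeta|>n^{-1/2}$, integration of the Fejér kernel gives

$$\frac1{a_*}\int_1^{1+a_*}\Big|\frac1n\sum_{t<n}e^{\mathrm i\zeta\tau t}\Big|^2d\tau\le Cn^{-1/2}.$$

So $E|\int F\,d\hat\mu_n|$, averaged over $\tau$, is at most $Cn^{-1/4}\ell$.

By Jackson's theorem, every function on $[-1,1]^d$ with Lipschitz constant one is within $C/K$ of a trigonometric polynomial of degree $K$ whose coefficient at $j\ne0$ is $O(1/|j|)$. Applying the preceding bound to each exponential shows that the average over $\tau$ of $E\,d_W$ is at most $C/K+CK^dn^{-1/4}\ell$. Take $K=\lceil n^{1/(4d+4)}\rceil$. Then some $\tau$ satisfies d). $\square$

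**Proof of Theorem 2.** For each admissible $p$, the absolute values of the coefficients of $Q_p$ sum to at most $C^J\ell^2$. There are at most $C^J$ monomials $Q$ of degree at most $2J$, and each satisfies $E|Q^\sigma(Y_t,Y_{t+1})|^2\le(CJ)^{2J}$. Given the orbit, the terms of (2.3) are 1-dependent, and their average has mean $\|p-m\|^2_{\hat\mu_n}$. The expected supremum over $p$ of the deviation from this mean is therefore at most $\ell^2(CJ)^Jn^{-1/2}\le n^{-1/4}$.

By the simultaneous form of Jackson's theorem (Bagby, Bos and Levenberg (2002)), some polynomial of degree $J$ is within $CJ^{-\beta}$ of $m$ uniformly on the cube, and within $CJ^{1-\beta}$ in $C^1$. It is admissible for large $n$. Hence

$$E\|\hat m-m\|^2_{\hat\mu_n}\le CJ^{-2\beta}+2n^{-1/4}.$$

Finally, $|\hat m-m|^2$ has Lipschitz constant at most $C\ell^2$ on the cube. $\square$

## 3 Minimax rates for hyperbolic flows

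### 3.1 Main results

Let $\mathcal W_n$ be the class of $C^\infty$ functions $w$ such that

$$\|w-1\|_{(\beta-1)}\le\varrho,\qquad\|m_w-m_1\|_{(\beta)}\le\varrho,\qquad E_wd_W(\hat\mu_n,\mu_w)\le n^{-1/(5d+5)}.$$

The last requirement ensures that a lower bound cannot be due to an orbit that fails to explore its invariant measure.

**Theorem 3.** *Assume Condition 1. Let $\sigma>0$, $0<\varrho\le1/2$ and $\kappa>0$, and let $\beta\ge2$ be an integer. For all large $n$ there are $w_+,w_-\in\mathcal W_n$ such that*

$$\|P_{w_+}-P_{w_-}\|_{TV}\to0,$$

*while*

$$\|m_{w_+}-m_{w_-}\|_\mu\ge\ell^{-\beta-\kappa},\qquad\|Dm_{w_+}-Dm_{w_-}\|_\mu\ge\ell^{-\beta+1-\kappa},\qquad d_W(\mu_{w_+},\mu_{w_-})\ge\ell^{-\beta-\kappa}.$$

We prove this in Section 3.2. For any estimator, the sum of the risks at two parameters is at least their distance times one minus the total variation distance. Also $\mu\le3\mu_w$ on $\mathcal W_n$. Theorems 2 and 3 thus give the minimax rate.

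**Theorem 4.** *Under the assumptions of Theorem 3,*

$$\inf_{\tilde m}\sup_{w\in\mathcal W_n}E_w\|\tilde m-m_w\|_\mu=(\log n)^{-\beta+o(1)},$$

*and the estimator defined by (2.3) attains this rate. The minimax risk over $\mathcal W_n$ is at least $(\log n)^{-\beta+1-o(1)}$ for $Dm_w$ in $L_2(\mu)$, and at least $(\log n)^{-\beta-o(1)}$ for $\mu_w$ in $d_W$.*

The least favorable flows depend on $n$. Because they occur in every neighborhood, we also obtain a statement about fixed flows.

**Theorem 5.** *Assume Condition 1, let $\sigma>0$, and let $\beta\ge2$ be an integer. For any sequence of estimators $\tilde m_n$, there is a residual set of positive functions $w\in C^{\beta-1}$ for which*

$$\limsup_{n\to\infty}\,(\log n)^{\beta+\kappa}E_w\|\tilde m_n-m_w\|_\mu=\infty\qquad\text{for every }\kappa>0 .$$

**Proof.** Fix $\kappa>0$ and an integer $K\ge2$. Consider the set of $w$ whose risk is at most $K(\log n)^{-\beta-\kappa}$ for all $n\ge K$. Both $m_w$ and the density of $P_w$ depend continuously on $w$, so this set is closed by Fatou's lemma. If it had an interior, it would contain a neighborhood of a positive polynomial $w_*$. The pair $(v/w_*,\mu_{w_*})$ satisfies Condition 1, and Theorem 4 for this pair, with $\varrho$ small, gives a contradiction. Now take the union over $K$ and over rational $\kappa$. $\square$

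**Remark 1.** The estimator (2.3) uses only consecutive pairs and needs no knowledge of $v$, $\mu$ or $\beta$. The competitors in Theorem 4 may know all three and may use the record in any way. They cannot improve the exponent of $\log n$.

**Remark 2.** We do not determine the factor $(\log n)^{o(1)}$. For $Dm_w$ and $\mu_w$ we claim lower bounds only. The proof needs the flow direction, so it gives no lower bound for hyperbolic diffeomorphisms.

**Example 1.** a) After rescaling space, Condition 1 holds for the physical measure of any nontrivial hyperbolic attractor of an analytic field. In this case $\mu_w$ is the physical measure of $v/w$.

b) It holds for the geodesic flow of a compact analytic manifold of negative curvature, with Liouville measure, when the unit tangent bundle is embedded analytically in $[-1,1]^d$.

c) An analytic flow with a transverse homoclinic orbit to a hyperbolic closed orbit contains a horseshoe. The theorems apply to the Gibbs measures on that horseshoe. They do not cover the physical measure of a singular attractor such as that of Lorenz.

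### 3.2 Proof of Theorem 3

Choose $\eta<1/20$ with $(18\beta+1)\eta<\kappa$. Take $w_0$ from Theorem 1, and let $\Psi^t$ be the flow of $V=v/w_0$. Its Gevrey bounds near $\Lambda$ for bounded times, and the Hölder bounds of $r_{w_0}$, are uniform in $n$. Put

$$M=\lceil\ell\rceil,\qquad h=R^{-16},\qquad k=2\pi MR^{18},\qquad\delta=k^{-\beta}/R .$$

We call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. Note that $e^{-cR}$ is eventually smaller than any power of $1/\ell$.

**Step 1: the two flows.** Take a nonperiodic point of $\Pi(\Sigma)$ and a small fixed flow box $U$ around it, so that $\Psi^{-1}U\cap U=\emptyset$ for every $w_0$ under consideration. For $x\in U$, let $\theta(x)$ be the $\Psi$-time from the central section of $U$ to $x$. Let $g_0$ be a fixed Gevrey function, compactly supported in $U$ and equal to one near the chosen point. Define

$$\Gamma(x)=g_0(x)\cos k\theta(x),\qquad H_\pm(x)=\Psi^{\pm\delta\Gamma(x)}(x).$$

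Since $\delta k\to0$, these are diffeomorphisms equal to the identity off $U$. The $C^j$ distances of $H_\pm$ and $H_\pm^{-1}$ from the identity are $O(\delta k^j)$.

A dot will denote differentiation along $\Psi$. The flow $H_\pm\Psi^tH_\pm^{-1}$ is the time change with

$$w_\pm=w_0\big/\big(1\pm\delta\dot\Gamma\circ H_\pm^{-1}\big).$$

In $U$, the measure $\mu_{w_0}$ is the product of a transverse measure and $d\theta$. Hence $H_\pm$ carries $\mu_{w_0}$ to $\mu_{w_\pm}$. Both $\|w_\pm-w_0\|_{(\beta-1)}$ and $\|m_{w_\pm}-m_{w_0}\|_{(\beta)}$ are $O(\delta k^\beta)=o(1)$, and $H_\pm$ has a bounded Lipschitz constant. By parts a) and d) of Theorem 1, $w_\pm\in\mathcal W_n$ for large $n$.

For $x\in\Psi^{-1}U$ and $x'=\Psi^1x$ we have

$$m_{w_\pm}(x)=H_\pm(x'),\qquad Dm_{w_\pm}(x)V(x)=\{1\pm\delta\dot\Gamma(x')\}V(H_\pm x').$$

Integration by parts in $\theta$ shows that the $\mu_{w_0}$-integrals of $g_0^2\cos^2k\theta$ and $g_0^2\sin^2k\theta$ both equal $\frac12\int g_0^2\,d\mu_{w_0}+O(1/k)$. Thus the maps differ by at least $c\delta$ in $L_2(\mu)$, and their derivatives by at least $c\delta k$.

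The function $F=k^{-1}g_0\sin k\theta$ has a bounded Lipschitz constant, and

$$\int(F\circ H_+-F\circ H_-)\,d\mu_{w_0}=2\delta\int\Gamma\dot F\,d\mu_{w_0}+O(\delta^2k)\ge c\delta .$$

Since $\delta\ge c\ell^{-\beta-(18\beta+1)\eta}$ and $k\ge\ell$, the three separations follow. It remains to compare the laws of the records.

**Step 2: conditioning on most of the orbit.** Let $\chi\ge0$ be a Gevrey function supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(y-j)=1$. By invariance of $\mu_{w_0}$, we may write

$$X_t=H_\pm\Psi^{t+u+hy_0}\Pi(\omega). \tag{3.1}$$

Here $(\omega,u)$ has law proportional to $I\{0\le u<r_{w_0}(\omega)\}\,\nu(d\omega)\,du$, and $y_0$ is independent with density $\chi$.

Starting at index zero, partition the letters of $\omega$ at three levels.

* A *segment* has $4R$ letters. Its central $2R$ letters form its *window*.
* A *slot* has $LR^{24}$ segments, with $R^{24}$ assigned to each type $q$.
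* A *block* has $3M$ slots.

Use a deterministic number of blocks, of order at most $n$, that is sufficient to cover the record.

A segment of type $q$ is *usable* if its window belongs to $\mathcal U_q$. If a slot has at least $R^3$ usable segments of each type, group the first $R^3$ of each type by rank into $R^3$ tuples. The slot is *good* if these tuples exist, at least half of them satisfy (2.2), and the slot is among the middle $M$ slots of its block. The $LR^3$ selected switches of a good slot are *active*. No other switches are active.

If the windows were independent, Theorem 1 b) and c) would make the middle slots good independently, each with probability $1-o(1)$. By (G2), the joint law of the windows of a block is at most twice the product law. The probability that a given block has fewer than $M/2$ good slots is therefore at most $2\cdot2^Mo(1)^{M/2}$. This is negligible, so we assume that every block has at least $M/2$ good slots.

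Let $\omega^\circ$ be obtained from $\omega$ by writing the word $A_q$ in each active switch. Let $b_p=1$ if the active switch $p$ originally contained $B_q$, and $b_p=0$ otherwise. We write $\omega=\omega(b)$. Exchanges of central words do not alter the active set, so (G1) gives the law of $b$ conditional on $\omega^\circ$.

The first $M$ slots have no active switches. We may therefore replace $r_{w_0}(\omega)$ by $r_{w_0}(\omega^\circ)$ in the law of $(\omega,u)$, with negligible error. We now condition on $(\omega^\circ,u)$, whose law is the same for both signs. All the bounds below are uniform in these variables.

Define the duration and the energy of slot $i$ by

$$D_i(b)=\sum_{j\in\text{slot }i}r_{w_0}(S^j\omega(b)),\qquad G_i(b)=\sum_{j\in\text{slot }i}\{f(S^j\omega(b))-f(S^j\omega^\circ)\}.$$

Up to a negligible error, $b$ has law proportional to $\exp\sum_iG_i(b)$.

If $b$ and $b'$ agree in all slots within distance $a\ge0$ of slot $i$, then $\omega(b)$ and $\omega(b')$ agree within $R(a+1)$ letters of that slot. Hence

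$$|D_i(b)-D_i(b')|+|G_i(b)-G_i(b')|\le e^{-cR(a+1)}. \tag{3.2}$$

Changing the switches one at a time also gives

$$D_i(b)=D_i(0)+\sum_{p\in\text{slot }i}b_p\Delta_p+O(e^{-cR}),\qquad G_i(b)=\sum_{p\in\text{slot }i}b_pf_p+O(e^{-cR}), \tag{3.3}$$

with constants $|f_p|\le C$. In particular $|D_i(b)-D_i(0)|\le CR^{-17}\le h$.

**Step 3: a more informative experiment.** Let $j_i$ be the first index of slot $i$. Let $t_i$ be the time at which the $\Psi$-orbit in (3.1) makes its passage through $\Pi(S^{j_i}\omega)$. Thus $t_1=-u-hy_0$ and $t_{i+1}=t_i+D_i(b)$. Put

$$s_i=-t_i\pmod1,\qquad\psi_i=ks_i+\phi\pmod{2\pi},$$

where $\phi=0$ for the sign $+$ and $\phi=\pi$ for the sign $-$. This is well defined because $k\in2\pi\mathbb Z$. Under either sign,

$$s_{i+1}=s_i-D_i(b),\qquad\psi_{i+1}=\psi_i-kD_i(b). \tag{3.4}$$

We let each slot issue a report, using independent randomization. It first reports a *cell* $e_i\in\{0,h,\dots,1-h\}$, chosen with probability $\chi((s_i-e_i)/h)$, where the difference is taken on the circle. Write $s_i-e_i=hy$, and for the integers $-2\le j\le D_i(0)+2$ put

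$$x_{ij}(b)=\Psi^{e_i+j}\Pi(S^{j_i}\omega(b)).$$

The slot then reports, with independent $N(0,\sigma^2I)$ errors, the points

$$z_{ij}(y,\psi_i,b)=\Psi^{\,hy+\delta g_0(\Psi^{hy}x_{ij})\cos\{\psi_i+k\theta(x_{ij})-ke_i\}}(x_{ij}). \tag{3.5}$$

The oscillating term is read as zero when $x_{ij}\notin U$.

The number $n_i=t_i+e_i+hy$ is an integer, and (3.5) is exactly $X_{n_i+j}$. Moreover, $n_1$ is the integer nearest to $e_1-u$, and $n_{i+1}-n_i$ is the integer nearest to $D_i(0)+e_{i+1}-e_i$. So the time of each reported point is known, and these times cover $0,\dots,n$. Discarding repetitions and extra times yields the original record, by a rule that does not depend on the sign. It suffices to compare the laws of the reports.

Equations (3.4) and (3.5) make sense for any initial pair $(s_1,\psi_1)=(s,\psi)$ on the torus. Let $Q(s,\psi)$ be the resulting density of all reports, averaged over $b$ and regarded as an element of $L_1$. The two densities to be compared are

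$$\int h^{-1}\chi\{(s-u)/h\}\,Q(s,ks+\phi)\,ds,\qquad\phi=0,\pi. \tag{3.6}$$

We will show that, up to a negligible error, $Q$ has no frequency above $k/4$ in its first argument.

From now on we compute $D_i$, $G_i$ and $x_{ij}$ with the bits outside the block of slot $i$ set to zero. Each block begins and ends with $M$ inactive slots, so each of these quantities changes by $O(e^{-cRM})$, which is negligible. There are $O(n)$ of them, and the report densities depend on them with Lipschitz constants polynomial in $n$. The total effect on $Q$ is negligible. After this change, the bits of different blocks are independent.

**Step 4: estimates for one slot.** For a function $F(y,\psi)$ on $[-1,1]\times\mathbb R/2\pi\mathbb Z$ with values in a normed space, let

$$\|F\|_*=\sum_\alpha c_0^{|\alpha|}(\alpha!)^{-\gamma}\sup\|\partial^\alpha F\|,$$

where $c_0$ is a small constant. By Leibniz's rule this norm is submultiplicative.

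In (3.5) the large number $k$ occurs only in a phase that does not depend on $(y,\psi)$. Therefore

$$|\partial^\alpha(z_{ij}-x_{ij})|\le(h+\delta)C^{|\alpha|+1}(\alpha!)^\gamma .$$

The derivatives $\partial^\alpha z_{ij}$ are also Lipschitz in $x_{ij}$, with constants $C^{|\alpha|+1}(\alpha!)^\gamma$, because $\delta k\le1$. A slot has $O(R^{25})$ points and $\delta\le h$. For the vectors $z_i=(z_{ij})_j$ and $x_i=(x_{ij})_j$ with the Euclidean norm, we get

$$\|z_i(b)-x_i(b)\|_*\le CR^{25/2}h=o(1). \tag{3.7}$$

Each $x_{ij}$ is obtained by flowing for a bounded time from a point $\Pi(S^{j'}\omega(b))$, where $j'$ is within a bounded distance of the slot. That time is $e_i+j$ minus a partial sum of values of $r_{w_0}$. So for $b,b'$ as in (3.2), Hölder continuity gives

$$\|z_i(b)-z_i(b')\|_*\le e^{-cR(a+1)}. \tag{3.8}$$

The same representation separates the switches. Assign each index $j$ to the segment that the orbit of $\omega^\circ$ traverses at time $e_i+j$ after the start of the slot, or to the nearest segment of the slot. Let $\bar x_{ij}(b)$ be $x_{ij}$ computed with all bits set to zero except the bit of that segment, if it has one. The omitted switches shift time by at most $CR^{-17}$, and otherwise move the point by $O(e^{-cR})$. With (3.7), this gives

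$$\|z_i(b)-\bar x_i(b)\|_*=o(1). \tag{3.9}$$

The part of $\bar x_i(b)$ belonging to an active switch $p$ depends only on $b_p$. At time distance $t$ from the central word, its two versions differ by at most $C(e^{-ct}+R^{-20})$. Their Euclidean distance is therefore bounded by a constant.

Let $\mathcal N(z)\in L_1$ be the density of $N(z,\sigma^2I)$. Its $j$th derivative has multilinear norm at most $\sigma^{-j}\sqrt{j!}$ in every dimension, by the $L_2$ bound for Hermite polynomials. Taylor's series and submultiplicativity give

$$\|\mathcal N(z)-\mathcal N(z')\|_*\le C\|z-z'\|_* \tag{3.10}$$

whenever $z$ and $z'$ are within distance one of a common constant vector.

For a fixed cell $e_i$, the report density of the slot is

$$K_i(s,\psi,b)=\chi(y)\,\mathcal N(z_i(y,\psi,b)),\qquad y=(s-e_i)/h .$$

Expand it in the exponentials $e^{\mathrm i(\xi s+\lambda\psi)}$, with $\xi\in2\pi\mathbb Z$ and $\lambda\in\mathbb Z$. Repeated integration by parts shows that the coefficients of any function $\chi F$ are bounded by $\|F\|_*$ times

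$$\alpha(\xi,\lambda)=Ch\exp\{-2c|h\xi|^{1/\gamma}-2c|\lambda|^{1/\gamma}\}.$$

After enlarging $C$, (3.7) and (3.10) give $\|\hat K_i(\xi,\lambda,b)\|_1\le\alpha(\xi,\lambda)$. Also,

$$\sum_{\xi,\lambda}\alpha(\xi,\lambda)\exp\{c|h\xi|^{1/\gamma}+c|\lambda|^{1/\gamma}\}\le C. \tag{3.11}$$

Let $b^i$ be the vector that keeps the bits of slot $i$ and sets the others to zero. Let $E_0$ denote expectation when the $b^i$ are independent, with laws proportional to $\exp G_i(b^i)$. We claim that there is a sequence $\varepsilon_n\to0$ such that, for every good slot and $2R^{20}\le|\zeta|\le\ell^5$,

$$\big\|E_0\,\hat K_i(\xi,\lambda,b^i)\,e^{-\mathrm i\zeta D_i(b^i)}\big\|_1\le\varepsilon_n\,\alpha(\xi,\lambda). \tag{3.12}$$

By (3.9) and (3.10), it is enough to prove that $\|E_0\,\mathcal N(\bar x_i(b^i))e^{-\mathrm i\zeta D_i(b^i)}\|_1\to0$ uniformly. By (3.3) and the product form of $\bar x_i$, this norm is at most

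$$o(1)+\prod_p\big\|(1-\rho_p)\mathcal N_{p,0}+\rho_p\,\mathcal N_{p,1}\,e^{-\mathrm i\zeta\Delta_p}\big\|_1 .$$

Here $\rho_p=e^{f_p}/(1+e^{f_p})$, and $\mathcal N_{p,0},\mathcal N_{p,1}$ are Gaussian densities whose means are a bounded distance apart. The functions $(1-\rho_p)\mathcal N_{p,0}$ and $\rho_p\mathcal N_{p,1}$ thus have a common part of mass at least $c>0$. This is true for every fixed $\sigma>0$.

It follows that the $p$th factor is at most $1-c\operatorname{dist}(\zeta\Delta_p,2\pi\mathbb Z)^2$. At least $R^3/2$ tuples satisfy (2.2), so the product is at most $(1-cR^{-2})^{R^3/2}\to0$. This proves (3.12). We may assume $\varepsilon_n\ge1/R$.

**Step 5: estimates for one block.** Number the slots of a block $1,\dots,3M$. For an $L_1$-valued function $F$ on the torus, define

$$(TF)(s,\psi)=E\Big[\bigotimes_{i=1}^{3M}K_i(s_i,\psi_i,b)\otimes F(s_{3M+1},\psi_{3M+1})\Big].$$

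The expectation is over the bits of the block, and the pairs $(s_i,\psi_i)$ follow (3.4) from $(s,\psi)$. The $L_1$ norm of $TF$ includes a sum over the cells. Since the reports have probability densities, $T$ is a contraction for the norm $\|F\|=\sup_{s,\psi}\|F(s,\psi)\|_1$. The function $Q$ is obtained by applying the operators of all blocks, from last to first, to the constant $1$.

Let $P_\Omega$ be the Fourier projection onto

$$\Omega=\{(\xi,\lambda):|\xi|\le k/4,\ |\lambda|\le\ell^2\}.$$

We claim that there is a negligible sequence $\epsilon_n^*$ such that

$$\|(I-P_\Omega)TF\|\le\epsilon_n^*\|F\|\qquad\text{whenever }F=P_\Omega F. \tag{3.13}$$

Each Fourier coefficient of $F$ has norm at most $\|F\|$, and $|\Omega|\le\ell^5$. So it suffices to treat $F=e^{\mathrm i(\xi s+\lambda\psi)}$ with $(\xi,\lambda)\in\Omega$.

A sequence of cells can occur only if each $e_{i+1}$ is within $3h$ of $e_i-D_i(0)$ on the circle. There are at most $h^{-1}7^{3M}$ such sequences, a number polynomial in $n$. Fix one of them and expand every $K_i$ in its Fourier series. The term indexed by $(\xi_i,\lambda_i)_{i\le3M}$ has frequency $(\xi+\sum\xi_i,\ \lambda+\sum\lambda_i)$ and coefficient

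$$E\bigotimes_i\hat K_i(\xi_i,\lambda_i,b)\,e^{-\mathrm i\zeta_iD_i(b)},\qquad\zeta_i=\xi+k\lambda+\sum_{i'>i}(\xi_{i'}+k\lambda_{i'}). \tag{3.14}$$

First consider the terms with $\sum|\xi_i|>k/8$ or $\sum|\lambda_i|>\ell^2/2$. By (3.11) and the subadditivity of $t^{1/\gamma}$, their norms sum to at most

$$C^M\big[\exp\{-c(hk/8)^{1/\gamma}\}+\exp\{-c(\ell^2/2)^{1/\gamma}\}\big].$$

This is negligible, because $hk\ge\ell^{1+2\eta}$ and $\gamma=1+\eta$.

Next take any other term whose frequency lies outside $\Omega$. Write $\zeta_i=\xi'+k\lambda'$, where $\xi'=\xi+\sum_{i'>i}\xi_{i'}$ and $\lambda'=\lambda+\sum_{i'>i}\lambda_{i'}$. Comparison with the initial frequency gives $|\xi'|\le3k/8$ and $|\lambda'|\le2\ell^2$. Comparison with the final frequency gives $|\xi'|>k/8$ or $|\lambda'|>\ell^2/2$.

If $\lambda'=0$, then $|\zeta_i|>k/8$. If $\lambda'\ne0$, then $|\zeta_i|\ge5k/8$. In both cases $2R^{20}\le|\zeta_i|\le\ell^5$ for large $n$. Thus (3.12) applies at every good slot of the block.

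Relative to $E_0$, the bits have density proportional to $\exp\sum_i\{G_i(b)-G_i(b^i)\}$. By (3.2), the normalizing constant is $1+o(1)$. Up to this constant, (3.14) equals $E_0\bigotimes_iF_i(b)$, where

$$F_i(b)=\hat K_i(\xi_i,\lambda_i,b)\exp\{-\mathrm i\zeta_iD_i(b)+G_i(b)-G_i(b^i)\}.$$

By (3.2), (3.8), (3.10) and (3.12), these functions satisfy the lemma at the end of this section. Its parameters are $\alpha_i=\alpha(\xi_i,\lambda_i)$, $\varepsilon=\varepsilon_n$, $\vartheta=e^{-cR}$ and $N_0=\lceil M/2\rceil$. The norm of (3.14) is therefore at most

$$2^{3M+1}\varepsilon_n^{M/2}\prod_i\alpha(\xi_i,\lambda_i).$$

By (3.11), the sum over all these terms is at most $C^M\varepsilon_n^{M/2}$. This is negligible, since $M\ge\log n$ and $\varepsilon_n\to0$. We have proved (3.13).

**Step 6: conclusion.** Define $\tilde Q$ in the same way as $Q$, with each block operator $T$ replaced by $P_\Omega T$. There are $O(n)$ blocks and each $T$ is a contraction. Induction with (3.13) gives

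$$\|Q-\tilde Q\|\le(1+\epsilon_n^*)^{Cn}-1,$$

which is negligible.

Substitute $\tilde Q$ in (3.6). Its Fourier terms with $\lambda=0$ do not depend on $\phi$. A term with $\lambda\ne0$ has $|\xi+k\lambda|\ge3k/4$, so its integral against $h^{-1}\chi\{(s-u)/h\}$ has norm at most $C\exp\{-c(hk)^{1/\gamma}\}$. There are at most $\ell^5$ such terms. The two densities in (3.6) thus differ negligibly in $L_1$. Averaging over $(\omega^\circ,u)$ gives $\|P_{w_+}-P_{w_-}\|_{TV}\to0$. $\square$

**Lemma.** *Let $b^1,\dots,b^N$ be independent, each taking values in a finite set with a distinguished element $0$. Let $F_i(b)$ take values in an $L_1$ space. Let $F_i^a(b)$ be its value after setting $b^j=0$ for $|j-i|>a$. Suppose that for all $i$ and $b$,*

$$\|F_i^0\|_1\le\alpha_i,\qquad\|F_i^a-F_i^{a-1}\|_1\le\alpha_i\vartheta^a\quad(a\ge1).$$

*Suppose also that $\|EF_i^0\|_1\le\varepsilon\alpha_i$ for at least $N_0$ indices, where $0<\varepsilon\le1$ and $\vartheta\le\varepsilon^3/2$. Then*

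$$\Big\|E\bigotimes_{i=1}^NF_i\Big\|_1\le2^N\varepsilon^{N_0}\prod_i\alpha_i .$$

**Proof.** Write $F_i=F_i^0+\sum_{a\ge1}(F_i^a-F_i^{a-1})$ and expand the product. Consider the term indexed by $(a_1,\dots,a_N)$. The intervals $[i-a_i,i+a_i]$ with $a_i\ge1$ cover at most $3\sum a_i$ indices. At an uncovered index $j$ the factor is $F_j^0$, and no other factor depends on $b^j$, so its expectation factors out. The norm of the expected term is thus at most

$$\varepsilon^{N_0-3\sum a_i}\,\vartheta^{\sum a_i}\prod_i\alpha_i\le\varepsilon^{N_0}\,2^{-\sum a_i}\prod_i\alpha_i .$$

Summing over the $a_i$ gives the result. $\square$
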